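# A SHORT CONVERGENCE PROOF FOR ADAPTIVE SMOOTHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The method of Mayne and Polak computes approximately stationary points of the averages of a locally Lipschitz function $f$ over shrinking cubes. A short proof is given of their theorem that every limit point $\hat x$ satisfies $0\in\partial f(\hat x)$, and of its constrained counterpart. Every difference quotient of the average equals a difference quotient of $f$ at a nearby point, and the unconstrained theorem follows from this and the definition of $\partial f$. The argument streamlines an averaging idea of Ermoliev, Norkin and Wets.

## 1. INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz continuous, and write

$$\Delta f(y,t;h)\triangleq [f(y+th)-f(y)]/t,\qquad t>0. \tag{1.1}$$

Clarke's generalised directional derivative and generalised gradient [1, Section 2.1] are defined by

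$$f^\circ(x;h)\triangleq\limsup_{y\to x,\ t\downarrow0}\Delta f(y,t;h), \tag{1.2}$$

$$\partial f(x)\triangleq\{\xi\in\mathbb R^n\mid\langle\xi,h\rangle\le f^\circ(x;h)\text{ for all }h\}. \tag{1.3}$$

Thus $0\in\partial f(x)$ means that $f^\circ(x;h)\ge0$ for all $h$. Mayne and Polak [2] seek such a point by replacing $f$ with its average $f_\varepsilon$ over a cube of half-width $\varepsilon$, a device used earlier by Gupal [3]. Their main theorem states that if $\varepsilon_i\to0$ and $\nabla f_{\varepsilon_i}(x_i)\to0$, then $0\in\partial f(\hat x)$ at every limit point $\hat x$ of $\{x_i\}$.

We know of three routes to this theorem. That of [2] uses Lebourg's mean value theorem to place $\nabla f_\varepsilon(x)$ in an enlarged generalised gradient, and then proves a semi-continuity property of the enlargement. A second writes $\nabla f_\varepsilon$ as an average of $\nabla f$, using Rademacher's theorem and dominated convergence, and ends with convexity and semi-continuity. Versions of it, for various kernels, appear in [4, Theorem 3.1] and [5, Section 4.2]; see also [6, Theorem 9.67].

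The third route, the simplest and the closest to ours, is that of Ermoliev, Norkin and Wets [7], which we describe from memory. Given $\eta>0$, one finds a neighbourhood of $\hat x$ and a range of steps on which $\Delta f\le f^\circ(\hat x;h)+\eta$. One shrinks the neighbourhood to leave room for the averaging and integrates the inequality. The step, the smoothing parameter and $\eta$ are then sent to zero in turn.

The observation that averaging commutes with differencing is taken from that argument. We use it to obtain an equality at one point instead of a bound on a neighbourhood. The uniform bound, the nested neighbourhoods and the final limit in $\eta$ are then unnecessary. The saving over the first two routes is substantial. The saving over the third is modest, and we claim a shorter argument, not a new principle.

The case $n=1$ shows what to look for. There

$$f_\varepsilon'(x)=\Delta f(x-\varepsilon,2\varepsilon;1)=-\Delta f(x+\varepsilon,2\varepsilon;-1), \tag{1.4}$$

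so the quantity driven to zero is, up to sign, one of the quotients in (1.2), and the theorem is immediate.

Section 2 gives a substitute for (1.4) in every dimension. Sections 3 and 4 deduce Theorems 1 and 2 of [2] under their original hypotheses. No result of [2] is used.

## 2. THE APPROXIMATING FUNCTION

For $\varepsilon>0$ let $N_\varepsilon(x)\triangleq\{y\mid\|y-x\|_\infty\le\varepsilon\}$, and for continuous $\phi:\mathbb R^n\to\mathbb R$ let

$$\phi_\varepsilon(x)\triangleq(2\varepsilon)^{-n}\int_{N_\varepsilon(x)}\phi(y)\,dy. \tag{2.1}$$

The average lies between the least and greatest values of $\phi$ on the cube, and the cube is connected. Hence we have the mean value theorem for integrals:

$$\phi_\varepsilon(x)=\phi(y)\quad\text{for some }y\in N_\varepsilon(x). \tag{2.2}$$

The first proposition only confirms that the gradients appearing in the algorithms exist.

**Proposition 1** If $\phi$ is continuous and $\varepsilon>0$, then $\phi_\varepsilon$ is continuously differentiable.

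**Proof** Fix a coordinate $j$, with basis vector $e_j$. Let $F$ be the continuous function obtained by averaging $\phi$, as in (2.1), in the other coordinates only ($F=\phi$ if $n=1$). Then $\phi_\varepsilon(x)=(2\varepsilon)^{-1}\int_{-\varepsilon}^{\varepsilon}F(x+re_j)\,dr$. By the fundamental theorem of calculus, its $j$th partial derivative is $[F(x+\varepsilon e_j)-F(x-\varepsilon e_j)]/2\varepsilon$, which is continuous. □

The substitute for (1.4) is the following.

**Proposition 2** Let $\phi$ be continuous, $\varepsilon>0$ and $x,h\in\mathbb R^n$. There exist $y\in N_\varepsilon(x)$ and $t\in(0,\varepsilon]$ such that

$$|\Delta\phi(y,t;h)-\langle\nabla\phi_\varepsilon(x),h\rangle|\le\varepsilon. \tag{2.3}$$

**Proof** By the definition of the derivative, there is a $t\in(0,\varepsilon]$ for which $\Delta\phi_\varepsilon(x,t;h)$ is within $\varepsilon$ of $\langle\nabla\phi_\varepsilon(x),h\rangle$. By (2.1), this quotient is the average over $N_\varepsilon(x)$ of the continuous function $\Delta\phi(\cdot,t;h)$. By (2.2), it equals $\Delta\phi(y,t;h)$ for some $y\in N_\varepsilon(x)$. □

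## 3. UNCONSTRAINED OPTIMIZATION

From now on $\{\varepsilon_i\}$ and $\{\gamma_i\}$ are positive sequences tending to zero, and $\|\cdot\|$ is the Euclidean norm. The method of [2] for minimizing $f$ is:

**Algorithm 1** For $i=0,1,2,\dots$, find an $x_i$ with $\|\nabla f_{\varepsilon_i}(x_i)\|\le\gamma_i$.

**Theorem 1** Let $f$ be locally Lipschitz continuous. If Algorithm 1 produces an infinite sequence with a limit point $\hat x$, then $0\in\partial f(\hat x)$.

**Proof** Pass to a subsequence along which $x_i\to\hat x$, and fix $h\in\mathbb R^n$. Proposition 2 gives $y_i\in N_{\varepsilon_i}(x_i)$ and $t_i\in(0,\varepsilon_i]$ with

$$|\Delta f(y_i,t_i;h)|\le\gamma_i\|h\|+\varepsilon_i\to0. \tag{3.1}$$

Since $y_i\to\hat x$ and $t_i\to0$, (1.2) gives $f^\circ(\hat x;h)\ge0$. As $h$ was arbitrary, $0\in\partial f(\hat x)$. □

## 4. CONSTRAINED OPTIMIZATION

The constrained problem of [2] is $\min\{f(x)\mid\psi(x)\le0\}$. Here $\psi$ is the maximum of finitely many locally Lipschitz constraint functions, and so is itself locally Lipschitz. Define

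$$A(x)\triangleq\operatorname{co}\big(\partial f(x)\cup\partial\psi(x)\big),\qquad \theta(x)\triangleq-\min_{\xi\in A(x)}\|\xi\|^2, \tag{4.1}$$

$$\theta_\varepsilon(x)\triangleq-\min_{0\le\mu\le1}\|\mu\nabla f_\varepsilon(x)+(1-\mu)\nabla\psi_\varepsilon(x)\|^2. \tag{4.2}$$

We need one standard fact [1, Proposition 2.1.2]: if $\phi$ is locally Lipschitz, then $\partial\phi(x)$ is non-empty, convex and compact, and

$$\phi^\circ(x;h)=\max\{\langle\xi,h\rangle\mid\xi\in\partial\phi(x)\}. \tag{4.3}$$

In particular $A(x)$ is compact, so the minimum in (4.1) is attained. The constrained method of [2] is:

**Algorithm 2** For $i=0,1,2,\dots$, find an $x_i$ with $\psi_{\varepsilon_i}(x_i)\le\gamma_i$ and $\theta_{\varepsilon_i}(x_i)\ge-\gamma_i$.

**Theorem 2** Let $f$ and $\psi$ be locally Lipschitz continuous. If Algorithm 2 produces an infinite sequence with a limit point $\hat x$, then $\psi(\hat x)\le0$ and $\theta(\hat x)=0$.

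**Proof** Pass to a subsequence along which $x_i\to\hat x$. By (2.2), $\psi(z_i)\le\gamma_i$ for some $z_i\in N_{\varepsilon_i}(x_i)$. Since $z_i\to\hat x$, we have $\psi(\hat x)\le0$.

Let $-h$ be the point of least norm in the convex set $A(\hat x)$. Then $\langle\xi,h\rangle\le-\|h\|^2=\theta(\hat x)$ for all $\xi\in A(\hat x)$, so by (4.3)

$$\max\{f^\circ(\hat x;h),\psi^\circ(\hat x;h)\}\le\theta(\hat x)\le0. \tag{4.4}$$

Let $\mu_i$ attain the minimum defining $\theta_{\varepsilon_i}(x_i)$. Proposition 2, applied to $\phi=\mu_if+(1-\mu_i)\psi$, gives $y_i\in N_{\varepsilon_i}(x_i)$ and $t_i\in(0,\varepsilon_i]$ with

$$|\mu_i\Delta f(y_i,t_i;h)+(1-\mu_i)\Delta\psi(y_i,t_i;h)|\le\sqrt{\gamma_i}\,\|h\|+\varepsilon_i\to0. \tag{4.5}$$

The larger of the two quotients is at least their convex combination. Since $y_i\to\hat x$ and $t_i\to0$, (1.2) shows that the left side of (4.4) is non-negative. Hence $\theta(\hat x)=0$. □

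## 5. CONCLUSION

Both theorems follow from one application of the mean value theorem for integrals to a difference quotient. No limit is taken under an integral sign, $f$ is never differentiated, and $\partial f$ is considered only at $\hat x$. For Theorem 1, nothing about $\partial f$ is needed beyond its definition. As in Theorems 1 and 2 of [2], the tests are imposed on the exact averages. The numerical integration schemes in Section 5 of [2] are not treated here.

## REFERENCES

1. Clarke, F.H., "Optimization and Nonsmooth Analysis", Wiley, 1983.

2. Mayne, D.Q. and Polak, E., "Non-differentiable optimization via adaptive smoothing", Memorandum UCB/ERL M82/87, University of California, Berkeley, 1982. Journal version: J. Optim. Theory Appl., Vol 43, 1984. Numbering follows the memorandum.

3. Gupal, A.M., "A method for the minimization of almost-differentiable functions", Cybernetics, Vol 13, 1977.

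4. Lin, T., Zheng, Z. and Jordan, M.I., "Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization", arXiv:2209.05045, 2022.

5. Le, T., "Graphical stability of set-valued integrals under measure perturbations", arXiv:2607.19035, 2026.

6. Rockafellar, R.T. and Wets, R.J-B., "Variational Analysis", Springer, 1998.

7. Ermoliev, Y.M., Norkin, V.I. and Wets, R.J-B., "The minimization of semicontinuous functions: mollifier subgradients", SIAM J. Control Optim., Vol 33, pp 149-167, 1995.
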